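# Joint Path and Beam Selection without Unimodality: Optimal Regret for Arbitrary Codebooks and Multipath Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online algorithms for mmWave networks often avoid a cost linear in the number of beams by assuming that link quality is unimodal in the beam index. Sidelobes and multipath break this assumption. We show that a bound on the total channel energy can replace it, provided that receivers report signal strength and arrays can form beams outside their codebooks. Consider a network with $E$ links, arbitrary codebooks of $B$ beams, and arrays of any size. In $T$ slots, our algorithm delivers only $O\big(T^{\alpha}(E\log(BET))^{1-\alpha}\big)$ fewer packets than the best path and codebook beams. The hardware determines the exponent. It is $1/2$ when one end of each link controls amplitudes and phases, $5/8$ when both ends do, and $2/3$ with phase control alone. We prove that all three exponents are optimal. For a single link with one steering end, a nearly identical bound on lost signal power holds under adversarial channels. This gives a dimension-free form of the recent minimax upper bound for bandit PCA.**

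## I. Introduction

A self-backhauled mmWave network must choose a route for each packet and a narrow beam for each hop. Codebooks grow with the arrays, so trying every beam on every link is too slow. The basic question is whether the cost of learning has to grow with the codebook.

Zhao, Zhang, Li, Li and Guo [1] formulated this joint path and beam selection (JPBS) problem. They fix the receive beam and assume that each link's expected delay is unimodal in the transmit beam, with adjacent differences between known constants $D_L$ and $D_H$. Their regret bound has no explicit dependence on $B$. They leave open steering at both ends, multipath, the use of probing beams, and guarantees for changing channels.

Unimodality has two limitations here. First, measured beam profiles often violate it, even with a single path [4]. Second, $B$ remains in the constants. If the expected delays lie in an interval of length $\Delta$, then $D_L\le 2\Delta/(B-1)$. The factor $D_H/D_L^2$ in [1, Theorem 2] is therefore at least $(B-1)/(2\Delta)$.

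We use a property that every channel has: mean received power is a positive quadratic form of the beam, and the trace of this form is the channel energy. To exploit it, we give the learner two resources that the algorithm of [1] does not use. It observes the received signal strength (RSS), and it may transmit on beams outside the codebook. Our contributions are as follows.

(1) We give a JPBS algorithm whose regret depends on the codebooks only through $\log B$ (Theorem 1). For a given energy, the bound does not depend on the numbers of antennas, propagation paths or hops. The main step is a dichotomy: a set of nearly optimal beams either lies near a small subspace, or can be modified to beat the entire codebook.

(2) We prove lower bounds that match up to a logarithm in three hardware regimes, with exponents $1/2$, $5/8$ and $2/3$ (Theorem 2). Thus steering at both ends is strictly harder than steering at one. We also show that a polynomial dependence on $B$ returns if either resource is removed.

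(3) For one link with one steering end, we compete with any sequence of $S$ codebook beams under adversarial blockage and mobility. The lost signal power is $O(\sqrt{ST\log(BT)\log T})$ (Theorem 3).

## II. Related Work

### A. Beam Alignment and Routing

Hashemi et al. [2] applied unimodal bandits to beam alignment. Qin et al. [4] replace unimodality by a parametric $k$-path model. They obtain regret $\tilde O(k^{1/3}T^{2/3})$, measured in decibels, under curvature and Lipschitz conditions. Hassanieh et al. [5] align sparse channels offline with logarithmically many randomized beams. Talebi et al. [6] study routing with geometric link delays but without beams. We assume no sparsity and no array geometry.

### B. Unimodal Bandits

Unimodality removes the number of arms from the asymptotic regret [3]. It does not remove the initial search, since a flat profile with one spike needs linearly many samples [7]. Our bounds hold at every horizon and have no additive term that is polynomial in $B$.

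### C. Bandits with Quadratic Rewards

Maximizing RSS with one steering end is an instance of bandit PCA, introduced by Kotłowski and Neu [8]. The closest earlier result is by Blanchard, Ostrovskii and Saha [9]. For gain matrices of unit trace in dimension $N$, they prove that the minimax regret is $\tilde\Theta(\sqrt{NT})$. Theorem 3 replaces $N$ by the logarithm of the number of comparators. With unit additive noise the rate is $\tilde\Theta(N\sqrt T)$ [10].

For orthonormal codebooks and bounded channels, Bubeck, Cohen and Li [11] give $O(\sqrt{T\log B}+B\log T)$. Carpentier and Munos [12] obtain nearly dimension-free regret for sparse linear bandits in which, as here, noise enters through the unknown parameter. None of these works covers two steering ends or a nonlinear delivery probability.

### D. Origin of the Techniques

Random probes are standard in covariance sketching [13] and classical shadows [14]. Elimination with regularized designs and robust means follows Camilleri et al. [15]. Our rule for abandoning a beam is a variant of the stay-with-a-winner rules for infinitely many arms [16]. Theorem 3 combines the nested-subspace exploration and blockwise estimation of [9] with an optimistic bonus [17] and fixed share [18].

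## III. System Model and Problem Formulation

### A. System Model

The network is a directed graph with a source, a destination and $E$ links. Parallel links are allowed. One transmission takes place in each slot.

Consider a link with $N_r$ receive and $N_t$ transmit antennas. A *beam* is a pair of unit vectors $q\in\mathbb C^{N_r}$ and $f\in\mathbb C^{N_t}$. The link has a known codebook $\mathcal B$ of at most $B$ beams. In each slot, its channel matrix $H$ is drawn afresh from an unknown distribution. The learner observes whether the packet was decoded (the ACK), and the RSS
$$r=|q^HHf+q^Hz|^2,\qquad z\sim\mathcal{CN}(0,\sigma^2I).$$

The noise $q^Hz$ has the same law as $q^HZf$, where $Z$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. We therefore absorb $Z$ into $H$. Let $h$ be the vector of entries of $H$, and identify a beam with $x=q\otimes\bar f$. Then $r=|x^Hh|^2$, and the *gain* of $x$ is
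$$g(x)=\mathbb E\,r=x^HGx,\qquad G=\mathbb E\,hh^H .$$
We use the same formula for vectors of any norm. Every link satisfies the following assumptions.

**Assumption 1** [Energy]. $\operatorname{tr}G=\mathbb E\|h\|^2\le1$.

**Assumption 2** [Fading]. $\mathbb E\,r^2\le2g(x)^2$ for every beam $x$.

**Assumption 3** [Delivery curve]. A transmission on $x$ succeeds with probability $F(g(x))$. The function $F$ is known, nondecreasing and $\Lambda$-Lipschitz, and may depend on the link.

The ACK and the RSS of one slot may be dependent. Assumptions 1 and 2 give $\mathbb E\|h\|^4\le2$, by Minkowski's inequality applied to $\sum_{ij}|H_{ij}|^2$.

**Remark:** Assumption 1 chooses a known energy bound as the link's unit of power. Assumption 2 holds for Rayleigh and Rician fading with any spatial correlation. Assumption 3 is the monotone relation between SNR and delivery used in [1, Lemma 1], with the curve taken as known. It holds for any Rayleigh channel with decoding threshold $\gamma_0$, with $\Lambda\le1/\gamma_0$.

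The energy includes the noise term $N_rN_t\sigma^2$. It thus exceeds the signal energy by the factor $1+1/\mathrm{SNR}_0$, where $\mathrm{SNR}_0$ is the average SNR of an RSS measurement on a random beam. Section V shows that this term is necessary.

Table I lists the three hardware regimes. In each, $\alpha=(1+\beta)/(2+\beta)$.

**TABLE I. Hardware regimes**

| Regime | Beams that can be used | $\beta$ | $\alpha$ |
|---|---|---|---|
| One-ended | any unit $f$; the receive beam is fixed, so we take $N_r=1$ | $0$ | $1/2$ |
| Two-ended | any unit $q$ and $f$ | $2/3$ | $5/8$ |
| Phase-only | $q$ and $f$ each have entries of equal modulus, in the codebook too | $1$ | $2/3$ |

### B. Problem Formulation

Packets are sent one at a time, and a packet advances one hop at each success. The learner may change beams between retransmissions. It may also abandon an attempt and restart from the source.

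Let $g_l^*$ be the largest codebook gain on link $l$. The best path and codebook beams have expected end-to-end delay
$$D^*=\min_{\text{paths }P}\ \sum_{l\in P}\frac1{F_l(g_l^*)},$$
which we assume to be finite. If the learner delivers $M(T)$ packets in $T$ slots, its regret is
$$R(T)=T/D^*-\mathbb E\,M(T).$$
Its time per delivered packet is then $T/\mathbb EM(T)=D^*/(1-D^*R(T)/T)$.

Throughout, $\iota=\ln(3BET)$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

A *probe* draws independent random vectors $u\in\mathbb C^{N_r}$ and $v\in\mathbb C^{N_t}$ and transmits on the normalized beam $u\otimes v$. Multiplying the RSS by $\|u\|^2\|v\|^2$ gives $Y=|(u\otimes v)^Hh|^2$. One probe carries information about every beam.

**Lemma 1.** *Suppose that $\mathbb E\|h\|^4\le2$, and let $c_0=4000$.*

*(a) Let $u,v$ be standard complex Gaussian, and put $\hat G=Y\,(uu^H-I)\otimes(vv^H-I)$. Then $\mathbb E\hat G=G$, and $\mathbb E[\operatorname{tr}(\hat GA)^2]\le c_0\|A\|_F^2$ for every Hermitian $A$. The same holds with one factor, that is, for $\hat G=|u^Hh|^2(uu^H-I)$.*

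*(b) Let the entries of $u,v$ be independent uniform phases, and let $x=a\otimes b$ be a phase-only beam. Then*
$$Y\Big(|a^Hu|^2-1+\tfrac1{N_r}\Big)\Big(|b^Hv|^2-1+\tfrac1{N_t}\Big)$$
*has mean $g(x)$ and second moment at most $c_0$.*

*Proof.* For any matrix $M$, a Gaussian $u$ satisfies $\mathbb E[(u^HMu)(uu^H-I)]=M$. A vector of uniform phases satisfies
$$\mathbb E[(u^HMu)\,uu^H]=M-\operatorname{diag}M+(\operatorname{tr}M)I,$$
and therefore $\mathbb E[(u^HMu)(|a^Hu|^2-1+1/N_r)]=a^HMa$. Both claims about means follow by writing $hh^H$ as a sum of matrices $M_1\otimes M_2$.

In both cases $\mathbb E|y^Hu|^8\le24\|y\|^8$ for every $y$, and likewise for $v$ (Fact 2). Applying this to $u$, and then to $v$ with Minkowski's inequality, gives $\mathbb E[Y^4\mid h]\le24^2\|h\|^8$.

Each estimator has the form $YP$, where $P$ depends only on $u$ and $v$. Cauchy–Schwarz, conditionally on $h$, gives $\mathbb E[Y^2P^2]\le48\sqrt{\mathbb EP^4}$. In (a), the entries of $uu^H-I$ are orthonormal in $L^2$, so $\mathbb EP^2=\|A\|_F^2$. Fact 2 then gives $\sqrt{\mathbb EP^4}\le81\|A\|_F^2$. In (b), each factor of $P$ has fourth moment at most $25$, so $\sqrt{\mathbb EP^4}\le25$. The one-factor case is identical. ∎

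## IV. Energy-Based Joint Path and Beam Selection

A probe has low gain, and learning from probes alone leads to the exponent $2/3$. Nearly optimal beams cost little, but they are informative only when they lie near a space of small dimension. We first show how to arrange this.

For vectors $y_1,\dots,y_n$ and $\lambda>0$, a *$\lambda$-design* is a triple $(p,\Sigma,d)$. The distribution $p$ maximizes $\log\det(\Sigma+\lambda I)$, where
$$\Sigma=\sum_ip_i\,y_iy_i^H,\qquad d=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big].$$
We call $d$ the effective dimension. Matrices are treated as vectors under the Frobenius inner product.

### A. The Compress-or-Escape Test

Each link maintains an active set $\mathcal A\subseteq\mathcal B$, an accuracy $\varepsilon$ and a *ceiling* $m\in[\varepsilon,1]$. They are meant to satisfy
$$\mathcal A\text{ contains a best codebook beam, and }\ m-\varepsilon\le g(x)\le m\ \text{ for all }x\in\mathcal A.\tag{1}$$

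Suppose that the active beams spread part of their power over very many directions. The channel has limited energy, so it returns little along those directions. Removing that part and renormalizing must then increase the average gain. Algorithm 1 detects this situation without making any measurement.

**Algorithm 1** Compress or escape

*Input:* $\mathcal A$, $m$, a scale $\delta$, and a steering end. Write each active beam as $v\otimes w$, where $v$ is the factor at that end.

1. Set $\theta=m\delta/16$ in the one-ended regime and $\theta=m\delta^2/64$ in the two-ended regime.
2. Compute a $\theta$-design $(p,W,d)$ of the vectors $v$.
3. If $\theta d\le\delta/2$, return the span $V$ of the eigenvectors of $W$ with eigenvalue above $\theta$.
4. Otherwise put $\Gamma=W(W+\theta I)^{-1}$. Return the distribution $\nu$ that picks $v\otimes w$ with probability proportional to $p(v\otimes w)\|\Gamma v\|^2$ and outputs $(\Gamma v/\|\Gamma v\|)\otimes w$.

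**Lemma 2.** *Suppose that (1) holds and $8\varepsilon/m\le\delta\le1/2$.*

*(a) If Algorithm 1 returns $V$, then $\operatorname{dist}(v,V)^2\le\delta$ for every active beam. Moreover, $\dim V\le16/m$ in the one-ended regime and $\dim V\le64/(m\delta)$ in the two-ended regime.*

*(b) If it returns $\nu$, then $\mathbb E_{x\sim\nu}\,g(x)\ge m+2\varepsilon$.*

### B. Beam Selection on One Link

In case (b), the link can stop comparing codebook beams and search $\nu$ for a better beam. Otherwise it estimates the active gains as follows.

Put $\lambda=m\varepsilon$, and let $(p,\Sigma,d)$ be a $\lambda$-design of the matrices $xx^H$, $x\in\mathcal A$. The matrix $A_x=(\Sigma+\lambda I)^{-1}(xx^H)$ is Hermitian, and
$$g(x)=\mathbb E_{y\sim p}\big[g(y)\,y^HA_xy\big]+\lambda\operatorname{tr}(GA_x).\tag{2}$$
A slot that uses $y\sim p$ gives the unbiased sample $r\,y^HA_xy$ of the first term. A Gaussian probe gives the unbiased sample $\lambda\operatorname{tr}(\hat GA_x)$ of the second. We let $\hat g(x)$ be the sum of the two median-of-means estimates (Fact 3).

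In the phase-only regime, probes use uniform phases, and $\hat g(x)$ is the median of means of the samples in Lemma 1(b).

**Algorithm 2** Link learner

*Initialize* $\mathcal A=\mathcal B$ and $m=1$. Let $C_1$ be a sufficiently large absolute constant. Run one phase for each $\varepsilon=1,\frac12,\frac14,\dots$:

1. Unless the regime is phase-only, run Algorithm 1 at each steering end for every $\delta=2^{-j}\ge8\varepsilon/m$ with $j\ge1$. If a call returns a distribution $\nu$, enter escape mode.
2. Use $n=\lceil C_1\iota\,\varepsilon^{-2-\beta}\rceil$ slots for independent beams drawn from the design $p$ in (2). Then use $n'=\lceil n\varepsilon/m\rceil$ slots for probes.
3. Let $\hat g_{\max}=\max_{x\in\mathcal A}\hat g(x)$. Keep the beams with $\hat g(x)\ge\hat g_{\max}-\varepsilon/4$. Set $m=\hat g_{\max}+\varepsilon/8$, clipped to $[\varepsilon/2,1]$.

*Escape mode:* Keep $m$ fixed, and repeat the following trial forever. Draw $x\sim\nu$, and use it until the sum of $r-m$ over the trial falls below $-1$.

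### C. Joint Path and Beam Selection

As in [1], paths are chosen optimistically and beams are left to the links.

**Algorithm 3** JPBS

Each link runs its own copy of Algorithm 2, which advances only in slots that use that link. Repeat the following attempt:

1. Find a shortest path for the weights $1/F_l(m_l)$, where $m_l$ is the ceiling of link $l$.
2. Forward a packet along this path, taking each slot's beam from the current link's learner. Stop when the packet is delivered or a link completes a phase.

**Theorem 1.** *Under Assumptions 1–3, in each regime of Table I, Algorithm 3 satisfies*
$$R(T)\le C\Lambda\,T^{\alpha}(E\iota)^{1-\alpha}+CE\iota,\qquad \iota=\ln(3BET).$$

**Proof outline for Theorem 1:** If no test returns a distribution, the subspaces of Lemma 2 give $m^2d\le C\varepsilon^{-\beta}$ for the design in (2). This controls the variance of both terms of (2), so (1) is preserved. A phase falls short of its ceiling by $O(\iota\varepsilon^{-1-\beta})$ in total. Escape mode falls short by $O(1/\varepsilon)$ in expectation. Optimism converts these shortfalls into lost packets. Appendix VIII-A gives the full proof.

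**Remark:** Since $R(T)\le T$, the bound simplifies to $C(1+\Lambda)T^\alpha(E\iota)^{1-\alpha}$. It involves no gaps, no slope constants and no lower bound on delivery probabilities. Fully blocked links are allowed.

## V. Lower Bounds

**Theorem 2.** *Let $T\ge E\ge1$. In each case below, there is a codebook for which every algorithm suffers the stated regret on some network of $E$ parallel Rayleigh links. These links satisfy Assumptions 1–3 with $\Lambda=1$.*

*(a) In each regime of Table I, $R(T)\ge cT^\alpha E^{1-\alpha}$, with $B=O((T/E)^2)$.*

*(b) In the one-ended regime with $E=1$ and $B=2^k$, $1\le k\le T$, we have $R(T)\ge c\sqrt{T\ln B}$.*

*(c) Let $B\ge4$. If the learner may use only codebook beams, then $R(T)\ge c\min\{T,\sqrt{BET}\}$. If it may use any beam but observes only ACKs, then $R(T)\ge c\min\{T,BE\}$.*

**Proof outline for Theorem 2:** For (a), we add a weak hidden path of strength $\varepsilon$ to a known channel. Consider the two-ended case with $E=1$. The known channel is a fading multiple of the $N\times N$ identity, plus noise.

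Beams with $q\approx f$ are nearly optimal, but their fading masks the hidden path for $N^2/\varepsilon^2$ slots. Other beams need $1/\varepsilon^2$ slots and lose about $1/N$ in each. The regret is thus at least of order
$$\min\{\varepsilon T,\ N^2/\varepsilon,\ 1/(N\varepsilon^2)\}.$$
All three terms equal $T^{5/8}$ when $N=T^{1/8}$ and $\varepsilon=T^{-3/8}$. Appendix VIII-B gives the full proof.

**Remark:** The one-ended instance for (a) can be built for every $N_t\ge2$. It consists of noise with $N_t\sigma^2=1/2$ and a signal of energy $O(\sqrt{E/T})$. Hence $N_rN_t\sigma^2$ cannot be replaced by $\sigma^2$ in the definition of the energy.

## VI. Discussions

### A. Extension to Arbitrary Channel Dynamics

Consider a single one-ended link, and measure performance by received power. We drop Assumptions 1–3. An adversary chooses the law of $h_t$ from the past, without seeing the learner's randomization in slot $t$. We require only $\mathbb E[\|h_t\|^4\mid\text{past}]\le2$. This includes every sequence with $\|h_t\|\le1$.

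**Theorem 3.** *Let $T\ge3$ and $1\le S\le T$. There is an algorithm whose beams $x_t$ satisfy*
$$\mathbb E\sum_{t=1}^T\big(|b_t^Hh_t|^2-|x_t^Hh_t|^2\big)\le C\sqrt{ST\ln(BT)\ln T}$$
*for every fixed sequence $b_1,\dots,b_T\in\mathcal B$ with at most $S$ constant segments.*

**Proof outline for Theorem 3:** We keep exponential weights $p$ on the codebook. Any random beam with covariance $\sum_bp(b)bb^H$ receives the same expected power as a draw from $p$. We realize this covariance by probes in nested subspaces, so that probing is almost free. The resulting estimates have average variance $O(\ln T)$. Appendix VIII-C gives the algorithm and the full proof.

### B. Other Applications

The proof of Theorem 3 also applies to rewards $x^HG_tx$ with $G_t\succeq0$ and $\operatorname{tr}G_t\le1$. Over the reals, one halves $\hat G$ and adjusts $c_0$.

Taking a $1/T$-net of the sphere in $\mathbb R^N$ as the codebook gives regret $O(\sqrt{NT}\log T)$ for bandit PCA. This recovers the $O(\sqrt{NT}\log^3(NT))$ bound of [9], although at exponential computational cost. A net of the $k$-sparse unit vectors gives regret $O(\sqrt{kT}\log(NT))$ against the best $k$-sparse direction.

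## VII. Conclusion and Future Work

With RSS feedback and beams outside the codebook, bounded energy makes the regret of JPBS logarithmic in the number of beams. The optimal exponent of $T$ is $1/2$, $5/8$ or $2/3$, depending on the hardware.

These results are theoretical, and we have not optimized their constants. They need an RSS report even when decoding fails, which the testbed of [1] does not supply. Three questions remain:

1. What is the optimal exponent for two steering ends under adversarial channels?
2. Does Theorem 1 hold when the delivery curves are unknown?
3. What is the exact power of $\log B$ in the two-ended and phase-only regimes?

## VIII. Appendix

### A. Proof of Theorem 1

**Step 1: Proof of Lemma 2.** Suppose that $\theta d\le\delta/2$. Each eigenvalue above $\theta$ contributes at least $1/2$ to $d$. Hence $\dim V\le2d\le\delta/\theta$, which is the stated bound. The projector onto $V^\perp$ is at most $2\theta(W+\theta I)^{-1}$. Fact 1(a) therefore gives $\operatorname{dist}(v,V)^2\le2\theta d\le\delta$.

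Now suppose that $\theta d>\delta/2$. Since $\Gamma W=W-\theta\Gamma$,
$$\mathbb E_p\|\Gamma v\|^2=\operatorname{tr}(\Gamma^2W)\le\operatorname{tr}(\Gamma W)=1-\theta d\le1-\delta/2.\tag{3}$$
Let $\bar g=\mathbb E_p\,g(v\otimes w)\in[m-\varepsilon,m]$. We claim that
$$\mathbb E_p\,g(\Gamma v\otimes w)\ge\bar g-m\delta/8.\tag{4}$$

In the one-ended regime, the left side equals $\bar g-\operatorname{tr}[G(W-\Gamma W\Gamma)]$. An eigenvalue $\mu$ of $W$ gives the eigenvalue
$$\mu\Big(1-\frac{\mu^2}{(\mu+\theta)^2}\Big)\le\frac{2\mu\theta}{\mu+\theta}\le2\theta$$
of $W-\Gamma W\Gamma$. As $\operatorname{tr}G\le1$ and $2\theta=m\delta/8$, (4) follows.

In the two-ended regime, let $G_1$ be the partial trace of $G$ over the other end. Then $\operatorname{tr}G_1\le1$, and $g(y\otimes w)\le y^HG_1y$ because $ww^H\preceq I$. Hence
$$\mathbb E_p\,g\big((I-\Gamma)v\otimes w\big)\le\|(I-\Gamma)W(I-\Gamma)\|_{\rm op}\le\max_{\mu\ge0}\frac{\mu\theta^2}{(\mu+\theta)^2}=\frac\theta4 .$$
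Write $\Gamma v=v-(I-\Gamma)v$, expand the quadratic form, and apply Cauchy–Schwarz to the cross term. The left side of (4) is then at least $\bar g-\sqrt{\theta\bar g}$. Since $\sqrt{\theta m}=m\delta/8$, (4) follows again.

Finally, $\varepsilon\le m\delta/8$, so (3) and (4) give
$$\mathbb E_\nu\,g=\frac{\mathbb E_p\,g(\Gamma v\otimes w)}{\mathbb E_p\|\Gamma v\|^2}\ge m\,\frac{1-\delta/4}{1-\delta/2}\ge m+\frac{m\delta}4\ge m+2\varepsilon.$$

**Step 2: The effective dimension.** Consider the one-ended or two-ended regime. Suppose that (1) holds and every test of the phase returns a subspace. We show that the design in (2) satisfies
$$m^2d\le C\varepsilon^{-\beta}.\tag{5}$$

Let $J\ge0$ be the number of scales tested, so that $2^{-J}\le16\varepsilon/m$. At each steering end, let $V_j$ be the subspace returned at scale $2^{-j}$, and put $V_0=\{0\}$. By Fact 1(b), every subspace $U$ of matrices satisfies
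$$m^2d\le m^2\dim U+\frac m\varepsilon\max_{x\in\mathcal A}\operatorname{dist}(xx^H,U)^2.\tag{6}$$

*One-ended regime.* Take $U=V_J\otimes\overline{V_J}$. Its dimension is at most $256/m^2$. The squared distance in (6) is at most $1-(1-2^{-J})^2\le32\varepsilon/m$. Thus $m^2d\le288$.

*Two-ended regime.* Put $\rho=m^3/\varepsilon$. If $\rho\le1$, the choice $U=\{0\}$ gives $m^2d\le m/\varepsilon\le\varepsilon^{-2/3}$.

Suppose that $\rho>1$. At each end, let $D_j$ be the orthogonal complement of $V_0+\dots+V_{j-1}$ in $V_0+\dots+V_j$. Then $\dim D_j\le64\cdot2^j/m$. By Lemma 2(a), each factor of an active beam has an orthogonal decomposition
$$v=v_1+\dots+v_J+v_\infty,\qquad v_j\in D_j,\quad\|v_j\|^2\le2^{1-j},\quad\|v_\infty\|^2\le2^{-J}.$$
Consequently, $xx^H=v\otimes w\otimes\bar v\otimes\bar w$ splits into orthogonal blocks indexed by $(j_1,\dots,j_4)$.

Blocks with an infinite index have total squared norm at most $4\cdot2^{-J}$. At most $s^3$ blocks have finite indices with sum $s$. Each of these has squared norm at most $2^{4-s}$, and lies in a fixed space of dimension at most $(64/m)^42^s$.

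Let $U$ be the sum of these spaces over $s\le K$. Then (6) gives
$$m^2d\le C(K+1)^3\Big(\frac{2^K}{m^2}+\frac{m\,2^{-K}}{\varepsilon}\Big)+64 .$$
Choose $K=\lceil\log_2\sqrt\rho\,\rceil$. The bracket is at most $3\sqrt\rho/m^2=3\rho^{-1/6}\varepsilon^{-2/3}$. Since $(K+1)^3\rho^{-1/6}$ is bounded for $\rho>1$, (5) follows.

**Step 3: Preservation of (1).** Condition on the start of a phase in which (1) holds and escape mode is not entered.

Outside the phase-only regime, Fact 1(a) gives
$$\mathbb E_p(y^HA_xy)^2+\lambda\|A_x\|_F^2\le d.$$
By Assumption 2, samples of the first term of (2) have second moment at most $2m^2d$. By Lemma 1(a), samples of the second term have second moment at most $c_0\lambda d=c_0(\varepsilon/m)m^2d$.

Now use (5), the choices of $n$ and $n'$, and Fact 3. For $C_1$ large enough, each term is estimated within $\varepsilon/16$ with probability at least $1-e^{-2\iota}$. In the phase-only regime $n'\ge C_1\iota\varepsilon^{-2}$, so Lemma 1(b) gives the same accuracy for $g(x)$ itself.

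Call the phase *accurate* if $|\hat g-g|\le\varepsilon/8$ on $\mathcal A$. In an accurate phase, a best beam is kept. Every kept beam also has gain in $[\hat g_{\max}-3\varepsilon/8,\ \hat g_{\max}+\varepsilon/8]$. Hence (1) holds with $\varepsilon/2$ in place of $\varepsilon$. Clipping $m$ preserves this, because $0\le g\le1$.

Condition (1) holds initially. Let $I_t$ indicate that all phases completed before slot $t$, on all links, were accurate. A union bound gives
$$\mathbb EI_t\ge1-2BETe^{-2\iota}\ge1-1/T.\tag{7}$$

**Step 4: Escape mode.** Call $(m-g(x))_+$ the *shortfall* of a slot that uses $x$. Suppose that escape mode starts while (1) holds. We show that its total expected shortfall is at most $4/\varepsilon$, even if it runs forever.

Consider first a trial with $g(x)<m$, and let $\tau$ be its length. Its running sum never falls below $-2$, since $r-m\ge-1$. Wald's identity at $\min\{\tau,k\}$, followed by $k\to\infty$, gives $(m-g(x))\,\mathbb E\tau\le2$. Thus every trial has expected shortfall at most $2$.

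Next suppose that $g(x)=m+\Delta$ with $0<\Delta\le1$, and put $\kappa=\Delta/3$. We have $\mathbb E(r-m)^2\le3$, and $e^y\le1+y+y^2$ for $y\le1$. Therefore
$$\mathbb E\,e^{-\kappa(r-m)}\le1-\kappa\Delta+3\kappa^2=1 .$$
By the maximal inequality for nonnegative supermartingales, the trial never ends with probability at least $1-e^{-\kappa}\ge\Delta/4$.

By Lemma 2(b), each trial is therefore the last with probability at least $\mathbb E_\nu(g-m)_+/4\ge\varepsilon/2$. Trials are independent and identically distributed, so their expected number is at most $2/\varepsilon$. The claim follows.

**Step 5: Total shortfall.** Let $s_t$ be the shortfall in slot $t$, and let $T_l$ be the number of slots used by link $l$.

While (1) holds, the shortfall of a phase is at most $n\varepsilon+n'm\le C\iota\varepsilon^{-1-\beta}$. By Step 4, the same bound holds in conditional expectation if the phase is replaced by escape mode. These bounds grow geometrically. Their sum on a link is therefore at most $C\iota\varepsilon^{-1-\beta}$, where $\varepsilon$ now belongs to the last phase reached.

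If $\varepsilon<1$, the preceding phase was completed, so $T_l\ge\iota(2\varepsilon)^{-2-\beta}$. In all cases, then,
$$\iota\varepsilon^{-1-\beta}\le\iota+4\iota^{1-\alpha}T_l^\alpha .$$
Concavity gives $\sum_lT_l^\alpha\le E^{1-\alpha}T^\alpha$. Summing over links, we obtain
$$\mathbb E\sum_tI_ts_t\le CE\iota+CT^\alpha(E\iota)^{1-\alpha}.$$
The left side is also at most $T$. Considering $T\ge E\iota$ and $T<E\iota$ separately gives
$$\mathbb E\sum_tI_ts_t\le CT^\alpha(E\iota)^{1-\alpha}.\tag{8}$$

**Step 6: Delivered packets.** Let $\omega_t=1/F_l(m_l)$ be the weight of the link used in slot $t$, and let $a_t\in\{0,1\}$ be its ACK. Terms with $I_t=0$ are taken to be zero below.

The weights and $I_t$ are constant during an attempt. If $I_t=1$, then $m_l\ge g_l^*$ on every link, so the chosen path has total weight at most $D^*$. Each link of the path succeeds at most once in an attempt.

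Phase lengths grow geometrically, so at most $CE\iota$ phases are completed. There are therefore at most $M(T)+CE\iota$ attempts, and
$$\sum_tI_t\omega_ta_t\le D^*\big(M(T)+CE\iota\big).$$
On the other hand, when $I_t=1$, Assumption 3 gives
$$\mathbb E[\omega_ta_t\mid\text{past},x_t]=\frac{F_l(g_l(x_t))}{F_l(m_l)}\ge1-\Lambda D^*s_t .$$
Take expectations, divide by $D^*\ge1$, and use (7). This gives
$$R(T)\le\Lambda\,\mathbb E\sum_tI_ts_t+CE\iota .$$
Together with (8), this proves the theorem. ∎

### B. Proof of Theorem 2

All channels below are centered circular complex Gaussian, so $r$ is exponential with mean $g(x)$. Given $r$, an ACK occurs with probability $1-e^{-r}$. It thus adds no information to $r$, and $F(g)=g/(1+g)$ has slope in $[1/4,1]$ on $[0,1]$.

In every instance, no allowed beam exceeds the best codebook gain $g^*$ in the network. Hence
$$R(T)\ge\tfrac14\,\mathbb E\sum_t\big(g^*-g_{l_t}(x_t)\big).\tag{9}$$
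The Kullback–Leibler divergence between exponential laws with means $g$ and $g'$ is
$$\frac g{g'}-1-\ln\frac g{g'}\le\frac{(g-g')^2}{gg'}.\tag{10}$$

**Lemma 3.** *Let $z$ be a random index with finite support, and let $g_0>0$ and $g_0+\varepsilon V_z$ be gain functions of such channels, with energy at most $1$. Let $g_0^*$ be the maximum of $g_0$ over allowed beams. Suppose that $0\le V_z\le1$, and that for each $z$ some codebook beam has $g_0=g_0^*$ and $V_z=1$. Suppose also that, for some $a,b\ge0$, every allowed $x$ satisfies*
$$\mathbb E_zV_z(x)\le\tfrac12,\qquad\frac{\mathbb E_zV_z(x)^2}{g_0(x)^2}\le a+b\,\big(g_0^*-g_0(x)\big).$$
*If $\varepsilon^2(a+b\varepsilon)T/E\le1/8$, then every algorithm has $R(T)\ge\varepsilon T/16$ on some instance.*

*Proof.* Let $\mathbb P_0$ be the law of the history when all links have gain $g_0$. Let $\mathbb P_{l,z}$ be its law when link $l$ has gain $g_0+\varepsilon V_z$ instead. By (9), we may assume that $\mathbb E_0\sum_t(g_0^*-g_0(x_t))\le\varepsilon T$.

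Average over $z$ and a uniform $l$. By the chain rule and (10), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{l,z})$ is at most $\varepsilon^2(a+b\varepsilon)T/E\le1/8$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$.

The variable $U_{l,z}=T^{-1}\sum_t\mathbf 1\{l_t=l\}V_z(x_t)$ lies in $[0,1]$. Its average mean is at most $1/2$ under $\mathbb P_0$, and hence at most $3/4$ under $\mathbb P_{l,z}$. By (9), the regret under $\mathbb P_{l,z}$ is at least $\frac14\varepsilon T(1-\mathbb E_{l,z}U_{l,z})$. ∎

Below, $\xi$, $\zeta$ and the entries of $Z$ are independent $\mathcal{CN}(0,1)$ variables, redrawn in every slot. We put $n=T/E$. The constant $c$ is small enough that $\varepsilon\le1/6$ and the last condition of Lemma 3 holds.

By Carathéodory's theorem, some random unit vector $z\in\mathbb C^N$ with at most $N^8+1$ values has the same $\mathbb E(zz^H)^{\otimes4}$ as a uniform unit vector. Taking partial traces shows that the lower moments also agree. Thus, for every unit $y$,
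$$\mathbb E_z|y^Hz|^{2k}\le k!/N^k,\qquad k\le4.\tag{11}$$

**Part (a), one-ended.** Take $N=2$; any $N\ge2$ gives the same regret bound. Let the codebook be the support of $z$, and put
$$h=Z/\sqrt{2N}+\sqrt\varepsilon\,\zeta z .$$
Then $g_0=1/(2N)$ and $V_z=|x^Hz|^2$. By (11), Lemma 3 applies with $a=8$, $b=0$ and $\varepsilon=cn^{-1/2}$.

**Part (a), two-ended.** Take $N_r=N_t=N=\lceil2n^{1/8}\rceil$. Let the codebook consist of all pairs from the support of $z$, and put
$$H=\frac{\xi}{\sqrt{3N}}\,I+\frac Z{\sqrt3\,N}+\sqrt\varepsilon\,\zeta\,zz^H .$$
The energy is $2/3+\varepsilon$, and
$$g_0=\frac{|q^Hf|^2}{3N}+\frac1{3N^2},\qquad V_z=|q^Hz|^2\,|f^Hz|^2 .$$
The beam $(z,z)$ maximizes both functions. By (11) and Cauchy–Schwarz, $\mathbb E_zV_z\le1/N$ and $\mathbb E_zV_z^2\le24/N^4$.

If $|q^Hf|^2\ge1/2$, then $g_0\ge1/(6N)$. Otherwise $g_0\ge1/(3N^2)$ and $g_0^*-g_0\ge1/(6N)$. Hence Lemma 3 applies with $a=864/N^2$, $b=1296N$ and $\varepsilon=cn^{-3/8}$.

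**Part (a), phase-only.** Take $N_r=1$ and $N_t=2N$, with $N=\lceil2n^{1/6}\rceil$. Write a beam as $x=(x',x'')/\sqrt{2N}$, where $x',x''\in\mathbb C^N$ have entries of modulus one.

Now let $z$ have entries of modulus one, and the same $\mathbb E(zz^H)^{\otimes2}$ as a vector of independent uniform phases. By Carathéodory's theorem, $N^4+1$ values suffice. The codebook consists of the beams $(\mathbf 1,z)/\sqrt{2N}$, and
$$h=\frac{\xi\,(\mathbf 1,0)}{\sqrt{3N}}+\frac Z{\sqrt{6N}}+\sqrt{\frac{2\varepsilon}N}\;\zeta\,(0,z).$$
The energy is $2/3+2\varepsilon$. With $\psi=|\mathbf 1^Hx'|^2/N^2$, we have
$$g_0=\frac\psi6+\frac1{6N},\qquad V_z=\frac{|z^Hx''|^2}{N^2},\qquad\mathbb E_zV_z=\frac1N,\qquad\mathbb E_zV_z^2\le\frac2{N^2}.$$
If $\psi\ge1/2$, then $g_0\ge1/12$. Otherwise $g_0\ge1/(6N)$ and $g_0^*-g_0\ge1/12$. Hence Lemma 3 applies with $a=288/N^2$, $b=864$ and $\varepsilon=cn^{-1/3}$.

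In all three regimes, $\varepsilon T=cT^\alpha E^{1-\alpha}$ and $B=O(n^2)$.

**Part (b).** We use Assouad's method. Let $N=k+1$ and $\delta^4=k/(640T)$. The codebook consists of the vectors
$$z_s=\big(\sqrt{1-\delta^2},\ \delta s/\sqrt k\big),\qquad s\in\{\pm1\}^k,$$
with coordinates indexed by $0,\dots,k$. Instance $s$ has $h=\xi z_s/\sqrt2+Z/\sqrt{2N}$, and hence gain $g_s(x)=\frac12(|x^Hz_s|^2+1/N)$. Put
$$L_s(x)=1-|x^Hz_s|^2=\tfrac12\|xx^H-z_sz_s^H\|_F^2 .$$
By (9), it suffices to show that $\mathbb E_s\sum_tL_s(x_t)>T\delta^2/4$ for some $s$. Suppose not.

Let $s^i$ be $s$ with sign $i$ flipped. Then $(\sqrt{g_s}-\sqrt{g_{s^i}})^2\le2\delta^2|x_i|^2/k$. Both gains are at least $1/(2N)$, so (10) is at most $32\delta^2|x_i|^2$. The triangle inequality for the Frobenius norm gives $\sum_{i\ge1}|x_i|^2\le2L_s(x)+2\delta^2$. Therefore
$$\frac1k\sum_i\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})\le\frac{80T\delta^4}k=\frac18 .$$

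Say that $x$ errs at $i$ if $s_i\operatorname{Re}(x_i\bar x_0)\le0$. Every $x$ errs at $i$ under at least one of $s$ and $s^i$. By Pinsker's inequality, the probability of error, averaged over $s$, $i$ and $t$, is at least $3/8$.

Each error contributes at least $\delta^2(1-\delta^2)/k$ to $L_s$, through the entries $(i,0)$ and $(0,i)$. The average of $\mathbb E_s\sum_tL_s(x_t)$ is thus at least $\frac38T\delta^2(1-\delta^2)>T\delta^2/4$. This is a contradiction.

**Part (c).** For the first claim, use the phase-only instance with $N=B$ and with $z$ uniform over the columns of the DFT matrix. On codebook beams, $g_0\ge1/6$ and $V_z$ is the indicator of one beam. Lemma 3 applies with $a=36/B$, $b=0$ and $\varepsilon=c\min\{1,\sqrt{B/n}\}$.

For the second claim, let the codebook be the standard basis of $\mathbb C^B$. One uniformly chosen link has $h=\zeta e_i$ with $i$ uniform, and the other links have $h=0$.

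The actions that the learner would take if it never received an ACK are independent of this choice. Since $F(g)\le g$, an ACK occurs by slot $t$ with probability at most $t/(BE)$. The best beam succeeds with probability $1/2$. Each slot $t\le BE/4$ therefore contributes at least $1/4$ to the average regret, and no slot contributes a negative amount. ∎

### C. Proof of Theorem 3

Put $N=N_t$, $\eta=\sqrt{S\ln(BT)/(T\ln T)}$ and $\gamma=c_0\eta^2\ge1/T$. If $\gamma>1/2$, the claim is trivial, because the regret is at most $\sqrt2\,T$. So assume that $\gamma\le1/2$.

**The algorithm.** Start from the uniform distribution $p_1$ on $\mathcal B$. In slot $t$:

1. Diagonalize $W=\sum_bp_t(b)bb^H$, with eigenvalues $\mu_1\ge\dots\ge\mu_N$, and put $\mu_{N+1}=0$. All coordinates below refer to this eigenbasis.
2. Draw $K$ with $\mathbb P(K=k)=(1-\gamma)k(\mu_k-\mu_{k+1})+\gamma\mathbf 1\{k=N\}$. Write $Q_k=\mathbb P(K\ge k)$.
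3. Draw a standard complex Gaussian $u$ on the first $K$ coordinates, and use $x_t=u/\|u\|$. From the RSS, form $\hat G=|u^Hh_t|^2(uu^H-I_K)$.
4. For each $b\in\mathcal B$, compute
$$X(b)=\sum_{i,j\le K}\frac{\bar b_i\hat G_{ij}b_j}{Q_{\max(i,j)}},\qquad v(b)=\sum_{i,j\le N}\frac{|b_i|^2|b_j|^2}{Q_{\max(i,j)}},$$
and put $Z_t(b)=\min\{\eta X(b),1\}+\gamma v(b)$.
5. With $\Phi_t=\sum_bp_t(b)e^{Z_t(b)}$, set
$$p_{t+1}(b)=\Big(1-\frac1T\Big)\frac{p_t(b)e^{Z_t(b)}}{\Phi_t}+\frac1{T|\mathcal B|}.$$

Let $\mathbb E_t$ denote expectation given the past, and put $g_t(b)=\mathbb E_t|b^Hh_t|^2\le\sqrt2$.

**Received power.** Given $K=k$, the mean of $x_tx_t^H$ is $1/k$ times the projector onto the first $k$ coordinates. Hence $\mathbb E_t\,x_tx_t^H=(1-\gamma)W+\gamma I/N$, and
$$\mathbb E_t|x_t^Hh_t|^2\ge\sum_bp_t(b)g_t(b)-\sqrt2\,\gamma.\tag{12}$$

**Variance.** Entry $(i,j)$ appears in $X(b)$ with probability $Q_{\max(i,j)}$. Applying Lemma 1(a) conditionally on $K$ gives
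$$\mathbb E_tX(b)=g_t(b),\qquad\eta^2\,\mathbb E_tX(b)^2\le\gamma v(b)\le1.$$
The last inequality holds because $Q_k\ge\gamma$ for all $k$.

Let $\tau_j=\gamma+(1-\gamma)\sum_{i\ge j}\mu_i$. Summation by parts gives $Q_j\ge\tau_j$. Since $\sum_bp_t(b)|b_j|^2=\mu_j$,
$$\sum_bp_t(b)v(b)\le2\sum_j\frac{\mu_j}{Q_j}\le4\sum_j\frac{\tau_j-\tau_{j+1}}{\tau_j}\le4\ln\frac1\gamma\le4\ln T.\tag{13}$$

**Weights.** Since $\min\{y,1\}\ge y-y^2$, we have $\mathbb E_tZ_t(b)\ge\eta g_t(b)$. For real $y$ and $0\le w\le1$, we also have $e^{\min\{y,1\}+w}\le1+y+y^2+6w$. With (13), this gives
$$\mathbb E_t\ln\Phi_t\le\eta\sum_bp_t(b)g_t(b)+28\gamma\ln T.\tag{14}$$

The update satisfies
$$\ln p_{t+1}(b)-\ln p_t(b)\ge Z_t(b)-\ln\Phi_t-2/T,$$
and every weight lies in $[1/(BT),1]$. Summing over each constant segment of $(b_t)$ gives
$$\sum_t\big(Z_t(b_t)-\ln\Phi_t\big)\le S\ln(BT)+2 .$$
Take expectations, and use (12) and (14). The regret is at most
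$$\frac{S\ln(BT)+2}\eta+28c_0\eta T\ln T+\sqrt2\,\gamma T\le C\sqrt{ST\ln(BT)\ln T}.\qquad∎$$

### D. Useful Facts

**Fact 1** (regularized Kiefer–Wolfowitz design; see [15]). *A $\lambda$-design $(p,\Sigma,d)$ of $y_1,\dots,y_n$ satisfies:*

*(a) $y_i^H(\Sigma+\lambda I)^{-1}y_i\le d$ for every $i$;*

*(b) $d\le\dim U+\lambda^{-1}\max_i\operatorname{dist}(y_i,U)^2$ for every subspace $U$.*

*Proof.* The derivative of the objective toward the point mass at $i$ is $y_i^H(\Sigma+\lambda I)^{-1}y_i-d$. It is nonpositive at the maximizer, which proves (a). For (b), split the trace that defines $d$ over $U$ and $U^\perp$. Use $\Sigma(\Sigma+\lambda I)^{-1}\preceq I$ on $U$, and $\Sigma(\Sigma+\lambda I)^{-1}\preceq\Sigma/\lambda$ on $U^\perp$. ∎

**Fact 2** (moments). *A real polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\mathbb EP^4\le9^k(\mathbb EP^2)^2$ [19, Theorem 5.10]. If $u$ is standard complex Gaussian or has independent uniform phases as entries, then $\mathbb E|y^Hu|^{2k}\le k!\,\|y\|^{2k}$.*

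The second claim is an equality for Gaussians. For phases, expand the power. Each term with nonzero mean is positive and at most its Gaussian counterpart.

**Fact 3** (median of means [20]). *Take $n\ge C\iota$ independent, identically distributed samples with variance at most $v$. Form $\lceil16\iota\rceil$ equal blocks of the largest possible size. With probability at least $1-e^{-2\iota}$, the median of the block averages is within $C\sqrt{v\iota/n}$ of the mean.*
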